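# Smoothing the Query Points in Decentralized Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Slowly moving query points are a useful tool in distributed learning, where they keep machines close to consensus. They are usually obtained by averaging the iterates once. In this work, we determine how much smoother the query sequence of any first-order method can be. Suppose its $k$-th differences must have norm at most $v$, where $k\ge2$. We show that the optimal number of rounds for smooth stochastic convex optimization on $M$ fully connected machines is
$$\tilde\Theta\left(\frac1{M\epsilon^2}+\frac1{\sqrt\epsilon}+\frac{1}{v^{1/k}\,\epsilon^{(2k-3)/(4k)}}\right).$$
The upper bound is attained by *Nested Anytime SGD*, which extends to every connected network. The lower bound covers all randomized algorithms. We also prove that the obvious approach fails: averaging a bounded sequence twice limits every method to error $\Omega(1/\log^8T)$ after $T$ rounds, and the exponent $8$ is exact.

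## 1 Introduction

Machines in a distributed learning system act on outdated information about one another. The harm this causes depends on how much their query points change while messages are in transit.

Eisen, Dorfman and Levy (2025) used this principle to increase the number of machines that a decentralized system can use efficiently. Their algorithm, DAT-SGD, follows the Anytime framework (Cutkosky, 2019) and evaluates gradients at running averages of the iterates. These averages move slowly, so gossip can keep up with them.

Speed is only the first measure of regularity. A sequence with small second differences can be extrapolated linearly from old messages, and higher differences play the same role in higher-order consensus protocols (Zhu and Martínez, 2010). Averaging a bounded sequence $k$ times makes its $k$-th differences $O(1/t^k)$. This raises the question: *can we average again, and how smooth can the query points be before learning slows down?*

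In this work, we answer both parts within the stochastic convex optimization (SCO) framework.

**(1)** Repeated averaging destroys every polynomial rate. After two averagings, the optimal number of rounds is $\exp(\tilde\Theta(\epsilon^{-1/8}))$.

**(2)** For every $k\ge2$, we find the optimal round complexity under a bound on the $k$-th differences, up to logarithmic factors (Table 1). In particular, the noiseless rate $\tilde O(1/T^2)$ is compatible with $k$-th differences of size $T^{-3/2}$ and with nothing polynomially smaller, however large $k$ is.

**(3)** These results determine the parallelism that a smoothness budget permits. With $N$ samples on a well-connected network, the threshold is $\tilde\Theta(N^{3/4}\min\{1,(vN^{3/8})^{1/k}\})$ machines.

**Table 1: The price of smooth queries.** Rounds attributable to the constraint, in units of $v^{-1/k}$ and up to logarithms. The first two rows follow by combining Lemma B.2 with the standard $O(1/j)$ bound on the length of the $j$-th noiseless step.

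| Method | $k=2$ | General $k$ |
|---|---|---|
| Gradient descent, halting at each query | $\epsilon^{-1/2}$ | $\epsilon^{-(k-1)/k}$ |
| Nesterov's method, halting at each query | $\epsilon^{-1/4}$ | $\epsilon^{-(k-1)/(2k)}$ |
| This work, upper and lower bounds | $\epsilon^{-1/8}$ | $\epsilon^{-(2k-3)/(4k)}$ |

### 1.1 Related Work

Slow query points have also been used in asynchronous training (Aviv et al., 2021) and local training (Dahan and Levy, 2024). On a network with spectral gap $\rho$, DAT-SGD supports $O(\rho\sqrt N)$ machines. Kluger, Attia and Koren (2026) raised this to $\tilde O(\sqrt\rho N^{3/4})$ and proved a matching lower bound on paths for linear-span methods. We do not improve that threshold. Our results concern its dependence on the regularity of the queries.

Gupta, Balakrishnan and Ramdas (2021) bound the path length of particular algorithms. Muehlebach and Jordan (2020) prove lower bounds for continuous-time dynamics of a given order. We know of no earlier minimax rate for SCO under bounds on higher differences.

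Our algorithm builds on stochastic acceleration (Nesterov, 1983; Lan, 2012) and on accelerated proximal methods, which wrap acceleration around an inner solver (Güler, 1992; Monteiro and Svaiter, 2013; Lin et al., 2015). The closest idea is due to Carmon et al. (2020). They show that about $r^{-2/3}$ optimizations over balls of radius $r$ are necessary and sufficient, and our exponent $3/2$ has the same origin. We nest acceleration to unbounded depth and control the jumps between all queries, while losing only a constant in the statistical term.

Our hard function is a smoothed, randomly rotated Nemirovski function (Nemirovski, 1994; Diakonikolas and Guzmán, 2019). The new step is to bound how quickly a smooth trajectory can uncover its directions.

## 2 Problem Setup and Background

We minimize $f=\frac1M\sum_{i=1}^Mf_i$ over $\mathbb R^d$, where $d$ is arbitrary. The machines form a connected graph of diameter $\mathrm{diam}$. In round $t$, machine $i$ chooses a query point $x_t^i$, draws a fresh stochastic gradient of $f_i$ there, and may send one vector to each neighbor. After $T$ rounds, or $N=MT$ samples, the algorithm outputs $\hat x$. Its error is $\mathbb E f(\hat x)-f^*$.

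**Assumption 2.1 (Smoothness).** The function $f$ is convex and $L$-smooth, and has a minimizer $x^*$ in $\mathcal K=\{x:\|x\|\le D\}$.

**Assumption 2.2 (Bounded variance).** Given the queries, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

No bound on heterogeneity is needed. Algorithms may depend on $L,D,\sigma$ and the graph.

**Regular queries.** Set $x_t^i=0$ for $t\le0$, write $\Delta x_t=x_t-x_{t-1}$, and fix an integer $k\ge2$.

**Definition 2.3.** Let $v_t=\max_i\|\Delta^kx_t^i\|$. An algorithm is *$(k,v)$-regular* if $v_t\le v$ in every round of every execution.

If a sequence $\phi$ vanishes up to time $s$, then summing $k$ times gives
$$\|\phi_{s+\tau}\|\le\tau^{k-1}\sum_{t=s+1}^{s+\tau}\|\Delta^k\phi_t\|.\tag{1}$$

**Networks.** If the graph supports a symmetric gossip matrix $P$ with spectral gap $\rho$, then $\mathrm{diam}=O(\log M/\sqrt\rho)$ (Chung et al., 1994). Indeed, a Chebyshev polynomial in $P$ of this degree is at distance less than $1/M$ from $\mathbf 1\mathbf 1^\top/M$, so all its entries are positive.

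**Notation.** We write $\Pi$ for the projection onto $\mathcal K$, and set
$$\kappa=\frac{LD^2}{\epsilon}\ge2,\qquad \beta_k=\frac{2k-3}{4k}.$$
Implicit constants may depend on $k$, and $\tilde O$ also hides a fixed power of $\log\kappa$. The symbol $\kappa_0$ denotes a sufficiently large absolute constant.

## 3 The Pitfall of Repeated Averaging

Anytime averaging maps a sequence $(w_t)_{t\ge1}$ to
$$x_t=\frac{t-1}{t-1+\mu}\,x_{t-1}+\frac{\mu}{t-1+\mu}\,w_t.\tag{2}$$
The choice $\mu=1$ gives uniform weights, and $\mu=2$ gives the linear weights used to analyze DAT-SGD. Fix either one.

Call an algorithm a *$k$-fold Anytime method* if each machine obtains its queries by applying (2) $k$ times to a sequence of norm at most $2D$. This inner sequence and the final output may be chosen by any rule.

**Theorem 3.1.** *Let $k\ge2$ and $\kappa\ge\kappa_0$. The least number of rounds $T$ in which a $k$-fold Anytime method guarantees error $\epsilon$ satisfies*
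$$\Omega(\kappa^{\beta_k})\le\log T\le\tilde O(\kappa^{\beta_k})+O\left(\log\left(2+\mathrm{diam}+\frac{\sigma}{LD}\right)\right).$$

The proof is in Appendix D. For fixed problem parameters, the optimal error is therefore $(\log T)^{-4k/(2k-3)}$, up to powers of $\log\log T$.

To gain intuition, consider $k=2$. A hard function hides about $n=\sqrt\kappa$ directions. Each becomes visible only after a query has moved about $D/n^{3/2}$ along the previous one. With acceleration $O(D/t^2)$, this takes about $t/n^{3/4}$ rounds. Every discovery thus multiplies the elapsed time by $1+\Omega(n^{-3/4})$, and $n$ discoveries take $\exp(\Omega(n^{1/4}))$ rounds.

## 4 NAT-SGD: Nested Anytime SGD

We first describe which points the algorithm visits (Section 4.1), and then how the machines move between them (Section 4.2). Section 4.3 outlines the analysis, and Section 4.4 proves its key estimate.

### 4.1 Nested Anytime Steps

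An accelerated method alternates Anytime averaging with a gradient step. We replace that gradient step by a shorter run of the same method, recursively.

Let $A_0=0$, and define $\alpha_j>0$ by $\alpha_j^2=A_j=A_{j-1}+\alpha_j$. Then $(j+1)/2\le\alpha_j\le j$. Given $n=2^p$ with $p\geq 1$, set
$$p_0=0,\qquad p_{\ell+1}=\min\{p,\ p_\ell+1+\lfloor p_\ell/4\rfloor\},$$
and let $H$ be the first index with $p_H=p$. Put $n_\ell=2^{p_\ell}$ and $m_\ell=n_{\ell+1}/n_\ell$. Then
$$m_\ell\le2n_\ell^{1/4},\qquad H\le2+\log_{5/4}p.\tag{3}$$
Finally, let $\gamma_\ell=2^{-\ell-2}$ and fix a learning rate $\eta_0\le1/L$.

**Algorithm 1.** Each routine takes a center $c\in\mathcal K$ and a sampling budget $b>0$, and returns a pair $(y,z)\in\mathcal K^2$.

$\mathrm{Step}_0(c,b)$:

1. *Visit* $c$: average the gradients of all machines at $c$ over $\lceil b\rceil$ rounds, obtaining $g$.
2. Return $y=z=\Pi(c-\eta_0g)$.

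$\mathrm{Step}_{\ell+1}(c,b)$, with $m=m_\ell$:

1. Set $y_0=w_0=c$.
2. For $j=1,\dots,m$, compute
$$\begin{aligned}c_j&=(A_{j-1}y_{j-1}+\alpha_jw_{j-1})/A_j,\\(y_j,z_j)&=\mathrm{Step}_\ell(c_j,\ b\alpha_j/A_m),\\w_j&=\Pi\big(w_{j-1}-(1-\gamma_\ell)\alpha_j(c_j-z_j)\big).\end{aligned}$$
3. Return $(y_m,w_m)$.

A call at level $\ell$ visits $n_\ell$ points and samples for at most $b+n_\ell$ rounds. Define its effective learning rate by $\eta_{\ell+1}=(1-\gamma_\ell)A_{m_\ell}\eta_\ell$. Since $\prod_\ell(1-\gamma_\ell)\ge1/2$,
$$\frac{\eta_0n_\ell^2}{2\cdot4^\ell}\le\eta_\ell\le\eta_0n_\ell^2.\tag{4}$$

### 4.2 Extension to the Decentralized Setup

All machines follow the same trajectory. They rest at each visited point while sampling, and then average exactly over a spanning tree in at most $2\,\mathrm{diam}$ rounds, as in Scaman et al. (2017). Next, they move to the following point, starting and ending at rest. If a run accumulates too much movement, they abandon it and restart with a coarser target accuracy. Appendix B specifies these rules. We call the resulting algorithm NAT-SGD.

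**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $k\ge2$ and $v>0$, NAT-SGD is $(k,v)$-regular and its last query point has error at most $\epsilon$ after*
$$T=O\left(\frac{\sigma^2D^2}{M\epsilon^2}\right)+\tilde O\left((1+\mathrm{diam})\sqrt\kappa+\left(\frac Dv\right)^{1/k}\kappa^{\beta_k}\right)$$
*rounds.*

The matching lower bound, proved in Appendix C, needs the constraint to hold only on average.

**Theorem 4.2.** *Let $k\ge2$ and $\kappa\ge\kappa_0$. Consider any randomized algorithm, with unrestricted communication, that has error at most $\epsilon$ and satisfies $\frac1T\sum_{t=1}^T\mathbb Ev_t\le v$ on every instance. Then*
$$T=\Omega\left(\frac{\sigma^2D^2}{M\epsilon^2}+\sqrt\kappa+\left(\frac Dv\right)^{1/k}\kappa^{\beta_k}\right).$$

The last term does not depend on $M$, although the machines may follow different trajectories. Substituting $T=N/M$ and $\epsilon=\Theta(\sigma D/\sqrt N)$ into both theorems gives the parallelism bound.

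**Corollary 4.3.** *Fix $L,D,\sigma>0$ and $k\ge2$. NAT-SGD has error $O(1/\sqrt N)$ whenever*
$$M\le\frac{N^{3/4}}{\operatorname{polylog}N}\min\left\{\sqrt\rho,\ (vN^{3/8})^{1/k}\right\}.$$
*Every $(k,v)$-regular algorithm with that error has $M=O\big(N^{3/4}\min\{1,(vN^{3/8})^{1/k}\}\big)$.*

### 4.3 Proof Sketch

In an accelerated run with $m$ steps, consecutive centers can be about $D/m$ apart, while a typical gradient step has length only about $D/m^{3/2}$. An inner run that replaces the gradient step works on this smaller scale. After repeated nesting, most of the $n$ jumps have length about $D/n^{3/2}$. A jump of length $r$ costs about $(r/v)^{1/k}$ rounds. This cost is concave in $r$, so the rare long jumps are affordable.

To make this precise, we attach a *slack* $Z\geq0$ to each call. At level $0$ it is zero. At level $\ell+1$, with $Z_j$ the slack of the $j$-th inner call, it is
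$$Z=\sum_{j=1}^m\frac{A_j}{A_m}\left(Z_j+\frac{\gamma_\ell}{2\eta_\ell}\|c_j-z_j\|^2\right).\tag{5}$$
The next lemma, proved in Appendix A, says that an entire call behaves like one gradient step with learning rate $\eta_\ell$.

**Lemma 4.4.** *For all $c,u\in\mathcal K$, the output $(y,z)$ of $\mathrm{Step}_\ell(c,b)$ satisfies*
$$\mathbb E[f(y)-f(u)+Z]\le\frac{\|c-u\|^2-\mathbb E\|z-u\|^2}{2\eta_\ell}+\frac{\chi_\ell\eta_\ell\sigma^2}{Mb},$$
*where $\chi_\ell=\prod_{l<\ell}(1-\gamma_l)^{-1}\le2$.*

Taking $u=x^*$ bounds both the error and the slack. It remains to show that a small slack forces short jumps.

### 4.4 Bounding the Jumps

**Lemma 4.5.** *Let $q_1,\dots,q_n$ be the points visited by a call to $\mathrm{Step}_H$ with slack $Z$. In every execution,*
$$\sum_{i<n}\|q_{i+1}-q_i\|^{1/2}\le4H\,8^H\,n^{3/4}(\eta_0Z)^{1/4}.$$

*Proof.* Consider the tree of calls. Give the root weight $1$, and give the $j$-th of $m$ children $A_j/A_m$ times the weight of its parent. Denote the weight of a call $\nu$ by $\omega_\nu$. For quantities $a_\nu$, write
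$$|a|_\ell^2=\sum_{\nu\text{ at level }\ell}\omega_\nu\|a_\nu\|^2.$$
Let $e_\nu=c_\nu-z_\nu$. Unrolling (5) gives $Z=\sum_{\ell<H}\gamma_\ell|e|_\ell^2/(2\eta_\ell)$. By (4), for $\ell<H$,
$$|e|_\ell\le n_\ell Y,\qquad\text{where } Y=(2^{H+2}\eta_0Z)^{1/2}.\tag{6}$$
The bounds on $\alpha_j$ also give
$$\sum_{j\le m}\frac{A_m}{A_j}\le4m^2,\qquad\sum_{j\le m}\left(\frac{A_m}{A_j}\right)^{1/3}\le5m.\tag{7}$$

**Bounding the radius of a call.** Let $R_\nu$ be the largest distance from $c_\nu$ to its output $y_\nu$ or to a point visited during the call. At level $0$, $R_\nu=\|e_\nu\|$.

In a call at level $\ell+1$, every $w_j$ is within $W=\sum_i\alpha_i\|e_i\|$ of the center $c$. The point $c_j$ is a convex combination of $y_{j-1}$ and $w_{j-1}$, and $\|y_j-c_j\|\le R_j$. Induction gives $\|c_j-c\|\le W+\sum_{i<j}R_i$, and therefore
$$R\le\sum_j\alpha_j\|e_j\|+\sum_jR_j.$$
Apply Cauchy–Schwarz to each sum, using $\alpha_j^2=A_j$ and (7). The triangle inequality for $|\cdot|_{\ell+1}$ then yields
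$$|R|_{\ell+1}\le m_\ell^{3/2}|e|_\ell+2m_\ell|R|_\ell.$$
By (3) and (6),
$$\frac{|R|_{\ell+1}}{n_{\ell+1}}\le\sqrt2\,n_\ell^{1/8}Y+2\frac{|R|_\ell}{n_\ell}.$$
Since $|R|_0\le Y$, induction gives
$$|R|_{\ell+1}\le4^{\ell+1}n_\ell^{1/8}n_{\ell+1}Y.\tag{8}$$

**Summing the jumps.** Charge each jump to the lowest call containing both of its endpoints. A call $\nu$ at level $\ell+1$ receives $m_\ell-1$ jumps, each of length at most $2R_\nu$. By (7), the calls at this level satisfy $\sum_\nu\omega_\nu^{-1/3}\le5^Hn/n_{\ell+1}$. Hölder's inequality and (8) bound their contribution by
$$\begin{aligned}\sqrt2\,m_\ell\sum_\nu R_\nu^{1/2}&\le\sqrt2\,m_\ell\,|R|_{\ell+1}^{1/2}\left(\frac{5^Hn}{n_{\ell+1}}\right)^{3/4}\\&\le\sqrt2\,(2\cdot5^{3/4})^H\,Y^{1/2}n^{3/4}\left(\frac{m_\ell}{n_\ell^{1/4}}\right)^{3/4}.\end{aligned}$$
The last factor is at most $2^{3/4}$ by (3). Substitute $Y$, use $2^{5/4}5^{3/4}\le8$, and sum over the $H$ levels. ∎

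## 5 Conclusion and Future Work

We determined the cost of bounding any higher difference of the query points in smooth SCO. Applying Anytime averaging repeatedly reduces convergence to a logarithmic rate, whereas nesting it gives the optimal trade-off up to logarithmic factors.

These factors arise because each of the $O(\log\log\kappa)$ levels loses a constant. We have not optimized their exponent, and we do not know whether they are necessary. Our lower bounds also require high dimension, so the trade-off in fixed dimension remains open.

## A Nested Anytime Analysis

We prove Lemma 4.4 by induction on the level.

**Base case.** Convexity, smoothness and $\eta_0\le1/L$ give
$$f(y)-f(u)\le\langle\nabla f(c),y-u\rangle+\frac{\|y-c\|^2}{2\eta_0}.$$
The optimality condition of the projection gives
$$\langle g,y-u\rangle\le\frac{\|c-u\|^2-\|y-u\|^2-\|y-c\|^2}{2\eta_0}.$$
Let $\bar y=\Pi(c-\eta_0\nabla f(c))$. Since $g$ is unbiased and $\Pi$ is nonexpansive,
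$$\mathbb E\langle\nabla f(c)-g,y-u\rangle=\mathbb E\langle\nabla f(c)-g,y-\bar y\rangle\le\frac{\eta_0\sigma^2}{Mb}.$$
Adding these three bounds proves the claim.

**Induction step.** Consider a call at level $\ell+1$. Put
$$e_j=c_j-z_j,\qquad u_j=\frac{A_{j-1}y_{j-1}+\alpha_ju}{A_j}\in\mathcal K.$$
Both $c_j$ and $u_j$ are determined before the $j$-th inner call. We apply the induction hypothesis to that call conditionally on the past, with comparator $u_j$, and multiply it by $A_j$.

For the function values, convexity gives
$$A_j(f(y_j)-f(u_j))\ge A_j(f(y_j)-f(u))-A_{j-1}(f(y_{j-1})-f(u)).$$
For the distances, we have $A_j(c_j-u_j)=\alpha_j(w_{j-1}-u)$. Hence
$$\begin{aligned}A_j\big(\|c_j-u_j\|^2-\|z_j-u_j\|^2\big)&=2\alpha_j\langle e_j,w_{j-1}-u\rangle-\alpha_j^2\|e_j\|^2\\&\le\frac{\|w_{j-1}-u\|^2-\|w_j-u\|^2}{1-\gamma_\ell}-\gamma_\ell A_j\|e_j\|^2,\end{aligned}$$
where the inequality uses the update of $w_j$ and the nonexpansiveness of $\Pi$. The noise terms add up to
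$$\sum_jA_j\frac{\chi_\ell\eta_\ell\sigma^2}{Mb\,\alpha_j/A_m}=\frac{A_m^2\chi_\ell\eta_\ell\sigma^2}{Mb}=A_m\frac{\chi_{\ell+1}\eta_{\ell+1}\sigma^2}{Mb}.$$
Sum over $j$, take expectations, and divide by $A_m$. The function values and distances telescope, and the terms involving $Z_j$ and $\|e_j\|^2$ form (5). ∎

## B Proof of Theorem 4.1

We first obtain bounds on the visited points that hold in every execution.

**Lemma B.1.** *There is a procedure that visits points $q_1=0,q_2,\dots,q_S\in\mathcal K$ with $\mathbb Ef(q_S)-f^*\le\epsilon$. In every execution,*
$$S=\tilde O(\sqrt\kappa),\qquad\sum_{i<S}\|q_{i+1}-q_i\|^{1/k}=\tilde O(D^{1/k}\kappa^{\beta_k}),$$
*and it samples for $O(\sigma^2D^2/(M\epsilon^2))+\tilde O(\sqrt\kappa)$ rounds.*

*Proof.* **A single run.** Let $n\ge2$ be the least power of two with $n^2\ge2\cdot4^H\kappa$, where $H$ is the depth associated with $n$. By (3), $n=\tilde O(\sqrt\kappa)$ and $H8^H=\tilde O(1)$. Choose $\eta_0$ so that $\eta_H=D^2/\epsilon$. Then $\eta_0\le1/L$ by (4).

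Run $\mathrm{Step}_H(0,b)$ with $b=1+4\sigma^2D^2/(M\epsilon^2)$. Its first visited point is $0$, and Lemma 4.4 gives
$$\mathbb E[f(y)-f^*+Z]\le\epsilon.$$
Abandon the run just before any jump that would push the sum of square roots of its jump lengths above
$$4H8^Hn^{3/4}(4\epsilon/L)^{1/4}=\tilde O(D^{1/2}\kappa^{1/8}).$$
By Lemma 4.5, this happens only if the uninterrupted run has $Z>4\epsilon$. By Markov's inequality, its probability is at most $1/4$.

**Restarts.** Let $I=\lceil\log_2\kappa\rceil$. For $i=0,\dots,I-1$, perform such a run with accuracy $\epsilon_i=2^{i-2}\epsilon$ and fresh samples. When a run completes, move to its output $y$ and stop. If none completes, move to $0$.

Run $i$ starts with probability at most $4^{-i}$, and excess losses are nonnegative. The error is therefore at most
$$\sum_{i<I}4^{-i}\epsilon_i+4^{-I}\frac{LD^2}2\le\epsilon.$$
Summing over the runs gives the bounds on $S$ and on the sampling rounds. There are at most $I$ additional jumps, each of length at most $2D$. Thus
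$$\sum_{i<S}\|q_{i+1}-q_i\|^{1/2}=\tilde O(D^{1/2}\kappa^{1/8}).$$
Finally, Hölder's inequality gives
$$\sum_{i<S}\|q_{i+1}-q_i\|^{1/k}\le S^{1-2/k}\left(\sum_{i<S}\|q_{i+1}-q_i\|^{1/2}\right)^{2/k}=\tilde O(D^{1/k}\kappa^{\beta_k}).\qquad∎$$

The next lemma describes a move that starts and ends at rest.

**Lemma B.2.** *For every integer $\tau\ge1$, there is a sequence $\psi:\mathbb Z\to[0,1]$ with $\psi_t=0$ for $t\le0$ and $\psi_t=1$ for $t\ge k\tau$. For $1\le j\le k$, the sequence $\Delta^j\psi$ is supported on $[1,k\tau]$ and satisfies $|\Delta^j\psi_t|\le(2/\tau)^j$.*

*Proof.* Let $B$ be the backward shift and $F=\tau^{-1}(1+B+\dots+B^{\tau-1})$. Take $\psi=F^k\mathbf 1_{\{t\ge1\}}$. It equals $1$ from time $k(\tau-1)+1$ onward, which gives the support claim. The bound follows because $\Delta F=(1-B^\tau)/\tau$ and $F$ preserves the range $[0,1]$. ∎

*Proof of Theorem 4.1.* Follow the procedure of Lemma B.1. Carry out a jump from $q_i$ to $q_{i+1}\ne q_i$ by querying $q_i+\psi_t(q_{i+1}-q_i)$ for $t=1,\dots,k\tau$, where
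$$\tau=\left\lceil2\left(\|q_{i+1}-q_i\|/v\right)^{1/k}\right\rceil.$$
Gradients drawn while moving or communicating are discarded.

The $k$-th differences of distinct moves have disjoint supports and norm at most $v$. Hence the algorithm is $(k,v)$-regular. Apart from sampling, the number of rounds is at most
$$S(2\,\mathrm{diam}+k)+2kv^{-1/k}\sum_{i<S}\|q_{i+1}-q_i\|^{1/k}.$$
Lemma B.1 gives the stated horizon. If the procedure finishes earlier, the machines remain at $q_S$. ∎

## C Proof of Theorem 4.2

In this section, all machines hold the same function, observe exact values and gradients, and share their observations instantly.

**Lemma C.1.** *Let $n=\lfloor\sqrt\kappa/17\rfloor\ge2$, and let $\mathcal V\subset\mathbb R_+^T$ be compact. Suppose that on every such instance, an algorithm has error at most $\epsilon$, and $(v_1,\dots,v_T)\in\mathcal V$ with probability at least $7/8$. Then for some sequence in $\mathcal V$ there are rounds $1\le t_1<\dots<t_n\le T$ with*
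$$(t_{j+1}-t_j)^{k-1}\sum_{t_j<t\le t_{j+1}}v_t\ge\frac D{8n^{3/2}}\qquad\text{for all }j<n.\tag{9}$$

*Proof.* Suppose no sequence in $\mathcal V$ has this property. By (1), there is a number $X>0$, independent of the dimension, that bounds the norm of every query whenever $(v_t)\in\mathcal V$.

**The instance.** Let $u_1,\dots,u_n$ be a uniformly random orthonormal frame in $\mathbb R^d$. Set $\delta=D/(2n^{3/2})$ and $r=\delta/8$, and define
$$a_j(x)=\frac D{\sqrt n}-j\delta-\langle u_j,x\rangle,\qquad h_J=Lr\max\{0,a_1,\dots,a_J\},$$
$$F_J(x)=\min_y\left\{h_J(y)+\frac L2\|y-x\|^2\right\}.$$
The Moreau envelope $F_J$ is convex and $L$-smooth. Since $h_J$ is $Lr$-Lipschitz, the minimizing $y$ lies in the closed ball $B(x,r)$. Thus the value and gradient of $F_J$ at $x$ depend only on the restriction of $h_J$ to this ball.

We take $f=F_n$. It has minimum $0$ at the point $\frac D{\sqrt n}\sum_ju_j$, whose norm is $D$. Moreover,
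$$\langle u_n,x\rangle\le0\quad\Longrightarrow\quad f(x)\ge Lr\left(\frac D{2\sqrt n}-r\right)\ge\frac{LD^2}{64n^2}.\tag{10}$$

**A simulated run.** Using the same random seed, run the algorithm with round $t$ answered by $F_{J_t}$. (Extend the algorithm arbitrarily to inconsistent histories.) Here $J_0=0$ and $J_1=1$. For $t\ge2$, set $J_t=J_{t-1}+1$ if $J_{t-1}<n$ and some machine has $\langle u_{J_{t-1}},x_t^i\rangle>\delta/2$. Otherwise set $J_t=J_{t-1}$.

By induction, the event $\{J_{t-1}=J\}$ and the round-$t$ queries on this event depend only on the seed and $u_1,\dots,u_J$. Conditionally on these, each $u_j$ with $j>J$ is uniform on the unit sphere of the orthogonal complement. The conditional mean of $\langle u_j,x_t^i\rangle^2$ is therefore at most $\|x_t^i\|^2/(d-n)$.

Let $\xi=\delta/(4(2T)^k)$. Let $\mathcal G$ be the event that the simulated queries satisfy
$$|\langle u_j,x_t^i\rangle|\le\xi\|x_t^i\|/X\qquad\text{for all }t,\ i\text{ and }j>J_{t-1}.$$
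Markov's inequality and a union bound give $\Pr(\mathcal G)\ge7/8$ for large $d$. Let $\mathcal E$ be the intersection of $\mathcal G$ with the event that the real run has $(v_t)\in\mathcal V$. Then $\Pr(\mathcal E)\ge3/4$.

**The two runs agree on $\mathcal E$.** Suppose they agree before round $t$. They then make the same queries in round $t$, and each query $x$ has norm at most $X$. If $J_t=n$, the answers agree by definition.

Otherwise $\langle u_{J_t},x\rangle\le\delta/2$. This follows from the update rule if $J_t=J_{t-1}$, and from $\mathcal G$ if $J_t>J_{t-1}$. For $j>J_t$ and $y\in B(x,r)$, we obtain
$$a_j(y)-a_{J_t}(y)\le-\delta+\delta/2+\xi+2r\le0.$$
So $h_{J_t}=h_n$ on $B(x,r)$, and the answers agree again.

**On $\mathcal E$, we have $J_T<n$.** Suppose instead that $J_T=n$, and let $t_j$ be the first round with $J_t=j$. Fix $j<n$. For some machine $i$, the sequence $\phi_t=\langle u_j,x_t^i\rangle$ exceeds $\delta/2$ at time $t_{j+1}$. By $\mathcal G$, it satisfies $|\phi_t|\le\xi$ for $t\le t_j$.

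Replacing these early values by zero changes each $k$-th difference by at most $2^k\xi$. Hence (1) gives
$$\frac\delta2\le(t_{j+1}-t_j)^{k-1}\sum_{t_j<t\le t_{j+1}}v_t+(2T)^k\xi.$$
The last term equals $\delta/4$, so (9) holds, contrary to our assumption.

**The output.** The event $\{J_T<n\}$, and the simulated output $\hat x$ on this event, are unchanged when $u_n$ is replaced by $-u_n$. Thus
$$\Pr(J_T<n,\ \langle u_n,\hat x\rangle>0)\le1/2.$$
Since $\Pr(\mathcal E)\ge3/4$, the real output satisfies the premise of (10) with probability at least $1/4$. Some frame therefore gives error at least $LD^2/(256n^2)>\epsilon$, a contradiction. ∎

*Proof of Theorem 4.2.* By Markov's inequality, Lemma C.1 applies with $\mathcal V=\{(v_t)\geq0:\sum_tv_t\le8vT\}$. It immediately gives $T\ge n$. Summing over $j$ and using the convexity of $\tau\mapsto\tau^{1-k}$, we also obtain
$$8vT\ge\frac D{8n^{3/2}}\sum_{j<n}(t_{j+1}-t_j)^{1-k}\ge\frac{D(n-1)^k}{8n^{3/2}T^{k-1}}.$$
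Hence $T\ge\frac1{16}(D/v)^{1/k}n^{1-3/(2k)}$, which is the third term of the theorem.

The first term follows from the classical statistical bound: any method using $N$ stochastic gradients has worst-case error $\Omega(\min\{LD^2,\sigma D/\sqrt N\})$ under Assumptions 2.1 and 2.2 (Nemirovski and Yudin, 1983). ∎

## D Proof of Theorem 3.1

On sequences indexed by $t\ge1$, define
$$(\Theta_jx)_t=(t-1)(t-2)\cdots(t-j)\,\Delta^jx_t.$$
The inverse of the averaging map (2) is $Q=1+\Theta_1/\mu$. The product rule for differences gives $\Theta_1\Theta_j=\Theta_{j+1}+j\Theta_j$, so
$$\Theta_j=\prod_{i=0}^{j-1}\big(\mu(Q-1)-i\big).\tag{11}$$
This is a polynomial of degree $j$ in $Q$ that vanishes at $Q=1$. Consequently,
$$Q^k=1+\sum_{j=1}^kb_j\Theta_j\tag{12}$$
for coefficients $b_j$ depending only on $k$ and $\mu$.

**Lower bound.** Let $x$ be the query sequence of one machine. Each of $x,Qx,\dots,Q^kx$ is the inner sequence or a repeated average of it, and so has norm at most $2D$. By (11), $\|(\Theta_kx)_t\|=O(D)$. Together with the trivial bound $v_t\le2^{k+1}D$ for $t\le k$, this gives $v_t\le CD/t^k$ for all $t$, where $C$ depends only on $k$.

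Apply Lemma C.1 to this set of sequences. Condition (9) implies
$$C\left(\frac{t_{j+1}-t_j}{t_j}\right)^k\ge\frac1{8n^{3/2}}.$$
Thus $\log(t_{j+1}/t_j)=\Omega(n^{-3/(2k)})$. Summing over $j<n$ gives $\log T=\Omega(n^{1-3/(2k)})=\Omega(\kappa^{\beta_k})$.

**Upper bound.** We follow the procedure of Lemma B.1 with slower moves. Fix a constant $\lambda\in(0,1]$ with $\lambda(2k+2)^k\sum_j|b_j|\le1$. Split each nonzero jump into $\lceil2/\lambda\rceil$ equal pieces, each of length at most $\lambda D$.

Let $T_0\geq1$ be a deterministic upper bound on the number of sampling and communication rounds plus $k$ times the number of pieces. By Lemma B.1, we may take
$$T_0=O\left(\frac{\kappa^2\sigma^2}{L^2D^2}\right)+\tilde O\big((1+\mathrm{diam})\sqrt\kappa\big).$$
The machines first wait at the origin for $T_0$ rounds.

Consider a piece with displacement $u$ that begins after $s$ rounds. Set $\theta=(\|u\|/(\lambda D))^{1/k}\le1$, and carry out the piece using Lemma B.2 with $\tau=\lceil\theta s\rceil$. During this move, $t\le s+k\tau\le(k+1)\tau/\theta$. For $1\le j\le k$, it follows that
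$$\|(\Theta_jx)_t\|\le\left(\frac{2t}\tau\right)^j\|u\|\le\left(\frac{2k+2}\theta\right)^j\lambda D\theta^k\le(2k+2)^k\lambda D.$$
Between moves, these differences vanish. Since $x_t\in\mathcal K$, equation (12) shows that $w=Q^kx$ has norm at most $2D$. Also, $w_t$ depends only on $x_1,\dots,x_t$. The trajectory is therefore realized by a $k$-fold Anytime method.

Each piece increases the logarithm of the elapsed time by at most $k\theta+k/T_0$. Each sampling or communication round increases it by at most $1/T_0$. By the choice of $T_0$ and Lemma B.1,
$$\log T\le\log T_0+1+k\sum_{\text{pieces}}\theta=\log T_0+\tilde O(\kappa^{\beta_k}).$$
Substituting the bound on $T_0$ completes the proof. ∎
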